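# A Direct Proof that the Chvátal-Gomory Closure of an Ellipsoid is a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Vielma proved that the Chvátal-Gomory (CG) closure of a bounded full-dimensional rational ellipsoid is a rational polytope. We give a short, elementary proof that does not need rational data. Given a CG cut with a long normal vector, we scale the normal down and average the cuts of the nearby integer vectors. The average implies the original cut, so short cuts suffice. The proof uses no Diophantine approximation, no covering argument and no induction. It also gives an explicit bound on the coefficients of the cuts that are needed.

## 1 Introduction

Cutting planes are a basic tool of linear and nonlinear Integer Programming, and Chvátal-Gomory (CG) cuts [2, 8] are the oldest general family. A convex set has infinitely many CG cuts, so it is natural to ask whether finitely many of them define their intersection, the CG closure.

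Schrijver [9] showed that this is so for rational polyhedra. Dey and Vielma [5] settled the first non-polyhedral case, that of bounded full-dimensional rational ellipsoids. Dadush, Dey and Vielma extended the result to strictly convex bodies [3] and then to all compact convex sets [4], while Dunkel and Schulz [6] independently treated non-rational polytopes. Braun and Pokutta [1] gave a short proof for compact convex sets, which is the simplest earlier proof of the ellipsoid theorem that we know. Zhu [10] later used the lemmas of Dickson and Gordan to cover certain unbounded sets as well.

We give a simpler proof of the theorem of Dey and Vielma. It shows directly that every cut with a sufficiently long normal is implied by cuts with short normals. It uses only the Cauchy-Schwarz inequality, the inequality $2st\le s^2+t^2$, and the fact that a vector is a convex combination of its integer roundings. The argument extends to strictly convex bodies, but it does not cover general compact convex sets as [1, 4] do.

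Section 2 states the theorem, outlines the proof and compares it with earlier ones. Section 3 fixes notation and proves one estimate for the support function. Section 4 contains the averaging step and Section 5 completes the proof. Section 6 records two consequences.

## 2 Background, Main Result and Proof Outline

Let $C\subset\mathbb{R}^n$ be a nonempty compact convex set with support function $\sigma_C(a):=\max_{x\in C}\langle a,x\rangle$. The *CG cut* with normal $a\in\mathbb{Z}^n$ is the inequality $\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor$.

**Definition 1.** *For $S\subset\mathbb{Z}^n$, put*
$$CC(S,C):=\{x\in\mathbb{R}^n:\ \langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor\ \text{ for all } a\in S\}.$$
*The CG closure of $C$ is $CC(\mathbb{Z}^n,C)$.*

The main theorem of [5] is the last assertion below, in the case of a rational ellipsoid. As usual, the empty set counts as a polytope.

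**Theorem 1 (Main Theorem).** *Let $T\subset\mathbb{R}^n$ be a bounded full-dimensional ellipsoid, not necessarily rational. There is a number $N$, given in (4) below, such that*
$$CC(\mathbb{Z}^n,T)=CC(\{a\in\mathbb{Z}^n:\|a\|_\infty\le N\},T).$$
*In particular, $CC(\mathbb{Z}^n,T)$ is a rational polytope.*

The proofs in [1, 5] have two stages. The first finds finitely many cuts defining a polytope that lies in $T$ and agrees with the closure on the boundary of $T$. The second shows that finitely many further cuts suffice. In [5], the first stage needs Dirichlet's approximation theorem, a separation result near integral boundary points whose proof is deferred to [3], and a finite subcover of the boundary. In [1], even when specialized to an ellipsoid, it goes through the Kronecker-Weyl density theorem, a lemma that lifts cuts from faces, and a finite subcover of the sphere of directions.

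We dispense with the intermediate polytope and treat one long cut at a time, as in Figure 1.

**Fig. 1.** Why a cut with a long normal $a$ is redundant

> Let $u$ maximize $\langle a,\cdot\rangle$ over $T$. Write $a=\lambda b$ with $b$ of moderate length, and average the cuts of the integer vectors near $b$.
>
> **Case 1.** If $u$ is very close to an integer point $p$, then $p\in T$ and the average gives $\langle b,x\rangle\le\langle b,p\rangle$. Multiplied by $\lambda$, this implies the cut of $a$.
>
> **Case 2.** Otherwise the average improves $\langle b,x\rangle\le\sigma_T(b)$ by a fixed amount. Multiplied by $\lambda$, the improvement exceeds $1$, which is more than rounding $\sigma_T(a)$ can gain.

The following examples show the two effects for the disc $T=\{x\in\mathbb{R}^2:x_1^2+x_2^2\le25\}$.

*Example 1.* The cuts $x_1+x_2\le7$ and $x_1+2x_2\le11$ are both tight at $p=(3,4)\in T$. They therefore imply the cut of every integer vector in the cone generated by $(1,1)$ and $(1,2)$.

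*Example 2.* For $a=(5,12)$ we have $\sigma_T(a)=65$, so rounding gains nothing [5, Example 2]. The integer vectors $(2,6)$ and $(3,6)$ next to $a/2$ give the cuts $2x_1+6x_2\le31$ and $3x_1+6x_2\le33$. Their sum is the stronger inequality $5x_1+12x_2\le64$.

Several ingredients come from earlier work. Dey and Vielma [5] observed that long integer vectors near the normal ray at $u$ are almost maximized at $u$ (their Condition C1), and Lemma 1 below is a uniform version of this. They also add a unit vector to expose a fractional coordinate, use tight cuts at integral boundary points, and discard long cuts because rounding gains less than $1$. Convex combinations of cuts whose normals surround a ray appear in [1, Lemma 3]. Writing long normals in terms of short ones goes back to [9], and scaling down and rounding a normal is familiar from bounds on the Chvátal rank [7].

What is new here is the use of a whole cube of integer vectors around the scaled normal of the cut to be discarded. These vectors need not approximate the ray well, so no number theory is required and the estimates are uniform in the direction.

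## 3 Notation and a Standard Estimate from Convex Analysis

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e^j$ for the $j$-th unit vector. Let
$$T=\{c+My:\|y\|\le1\},$$
where $c\in\mathbb{R}^n$ and $M\in\mathbb{R}^{n\times n}$ is non-singular. We abbreviate $\sigma:=\sigma_T$ and $CC(S):=CC(S,T)$. By the Cauchy-Schwarz inequality, $\sigma(a)=\langle a,c\rangle+\|M^{\top}a\|$. For $a\ne0$ this maximum is attained at
$$u(a):=c+\frac{MM^{\top}a}{\|M^{\top}a\|}\in T,$$
and $u(\lambda a)=u(a)$ for all $\lambda>0$.

For $b\in\mathbb{R}^n$, let
$$Z(b):=\{z\in\mathbb{Z}^n:\|z-b\|_\infty\le2\}.$$
Every vector is a convex combination of the integer vectors obtained by rounding its coordinates up or down. Hence
$$\|y-b\|_\infty\le1\quad\Longrightarrow\quad y\in \operatorname{conv}(Z(b)).\tag{1}$$

Fix a number $H\ge1$ that bounds both $\|M\|$ and $\|M^{-1}\|$, and put $\kappa:=2nH^3$.

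**Lemma 1.** *For all $b\in\mathbb{R}^n\setminus\{0\}$ and $z\in Z(b)$,*
$$\sigma(z)\le\langle z,u(b)\rangle+\frac{\kappa}{\|b\|_\infty}.$$

*Proof.* With $v:=M^{\top}b$ and $w:=M^{\top}z$,
$$\sigma(z)-\langle z,u(b)\rangle=\frac{2\|v\|\|w\|-2\langle v,w\rangle}{2\|v\|}\le\frac{\|w-v\|^2}{2\|v\|}.$$
Now use $\|w-v\|^2\le4nH^2$ and $\|v\|\ge\|b\|_\infty/H$. ∎

## 4 Averaging

The next proposition says what the cuts with normals in $Z(b)$ imply in the direction $b$. Its two parts correspond to the two cases of Figure 1.

**Proposition 1.** *Let $b\in\mathbb{R}^n$ and $x\in CC(Z(b))$.*

*(a) Let $p\in\mathbb{Z}^n$. If $\sigma(z)<\langle z,p\rangle+1$ for all $z\in Z(b)$, then $\langle b,x\rangle\le\langle b,p\rangle$.*

*(b) Let $\varepsilon>0$, and let $u\in\mathbb{R}^n$ have a coordinate $u_j$ at distance at least $4\varepsilon$ from $\mathbb{Z}$. If $\sigma(z)\le\langle z,u\rangle+\varepsilon$ for all $z\in Z(b)$, then $\langle b,x\rangle\le\langle b,u\rangle-\varepsilon/2$.*

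*Proof.* (a) For $z\in Z(b)$ the number $\langle z,p\rangle$ is an integer, so $\langle z,x\rangle\le\lfloor\sigma(z)\rfloor\le\langle z,p\rangle$. By (1), $b$ is a convex combination of these vectors $z$.

(b) Let $\lfloor b\rfloor$ be $b$ rounded down in every coordinate. The inner products of $u$ with $\lfloor b\rfloor$ and with $\lfloor b\rfloor+e^j$ differ by $u_j$. So for one of these two vectors, call it $z^0$, the number $\langle z^0,u\rangle$ is at distance at least $2\varepsilon$ from $\mathbb{Z}$. Adding $\varepsilon$ to this number does not change its integer part, and the cut of $z^0\in Z(b)$ gives
$$\langle z^0,x\rangle\le\lfloor\langle z^0,u\rangle+\varepsilon\rfloor=\lfloor\langle z^0,u\rangle\rfloor\le\langle z^0,u\rangle-2\varepsilon.\tag{2}$$
Every $z\in Z(b)$ satisfies $\langle z,x\rangle\le\sigma(z)\le\langle z,u\rangle+\varepsilon$. Since $\|z^0-b\|_\infty\le1$, the reflected point $2b-z^0$ lies in $\operatorname{conv}(Z(b))$ by (1). Therefore
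$$\langle 2b-z^0,x\rangle\le\langle 2b-z^0,u\rangle+\varepsilon.\tag{3}$$
Add (2) and (3) and divide by $2$. ∎

## 5 Proof of Main Theorem

*Proof (of Theorem 1).* The compact set $T$ has positive distance from the closed set $\mathbb{Z}^n\setminus T$. Choose $\delta$ with $0<\delta\le1/(8n\kappa)$ such that $\|p-y\|_\infty\ge\delta$ for all $p\in\mathbb{Z}^n\setminus T$ and $y\in T$. Put
$$N:=32\kappa/\delta^2,\qquad S:=\{z\in\mathbb{Z}^n:\|z\|_\infty\le N\}.\tag{4}$$
Let $x\in CC(S)$ and $a\in\mathbb{Z}^n\setminus S$, and put $u:=u(a)$. We must show that $\langle a,x\rangle\le\lfloor\sigma(a)\rfloor$.

**Case 1:** $\|u-p\|_\infty<\delta$ for some $p\in\mathbb{Z}^n$. Then $p\in T$ by the choice of $\delta$. Let $b$ be the positive multiple of $a$ with $\|b\|_\infty=2\kappa$. Every $z\in Z(b)$ has $\|z\|_\infty\le4\kappa\le N$, so $Z(b)\subset S$. By Lemma 1, every such $z$ also satisfies
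$$\sigma(z)-\langle z,p\rangle\le\tfrac12+\langle z,u-p\rangle<\tfrac12+4n\kappa\delta\le1.$$
Proposition 1(a) gives $\langle b,x\rangle\le\langle b,p\rangle$, and hence $\langle a,x\rangle\le\langle a,p\rangle$. The right-hand side is an integer, and it is at most $\sigma(a)$ because $p\in T$. Thus $\langle a,x\rangle\le\lfloor\sigma(a)\rfloor$.

**Case 2:** there is no such $p$. Then some coordinate of $u$ is at distance at least $\delta$ from $\mathbb{Z}$. Put $\varepsilon:=\delta/4$, so that $N=2\kappa/\varepsilon^2$. Write $a=\lambda b$ with $\lambda>0$ and $\|b\|_\infty=\kappa/\varepsilon$. Since $\|a\|_\infty>N$, we have $\lambda>2/\varepsilon$. Since $\kappa/\varepsilon+2\le N$, we have $Z(b)\subset S$. By Lemma 1, $\sigma(z)\le\langle z,u\rangle+\varepsilon$ for all $z\in Z(b)$. Proposition 1(b), multiplied by $\lambda$, gives
$$\langle a,x\rangle\le\langle a,u\rangle-\lambda\varepsilon/2<\sigma(a)-1<\lfloor\sigma(a)\rfloor.$$

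Hence $CC(\mathbb{Z}^n)=CC(S)$. This set is defined by finitely many inequalities with integer data, and it is bounded because $S$ contains $\pm e^1,\dots,\pm e^n$. ∎

## 6 Remarks

Dey and Vielma [5, Section 6] point out that their covering step does not readily give a finite algorithm. For rational data, (4) gives one.

**Corollary 1.** *Let $M$ and $c$ be rational, and let $q$ be a positive integer such that $qM^{-1}$ and $qM^{-1}c$ are integral. Then the CG closure of $T$ is defined by the cuts with $\|a\|_\infty\le2^{14}n^5H^9q^4$.*

*Proof.* Let $p\in\mathbb{Z}^n\setminus T$ and $y\in T$. The number $q^2\|M^{-1}(p-c)\|^2$ is an integer larger than $q^2$, so
$$\|M^{-1}(p-c)\|\ge\sqrt{1+q^{-2}}\ge1+\frac1{3q^2}.$$
As $\|M^{-1}(y-c)\|\le1$, we get $nH\|p-y\|_\infty\ge\|M^{-1}(p-y)\|\ge1/(3q^2)$. We may therefore take $\delta=1/(16n^2H^3q^2)$ in (4). ∎

Both $H$ and $q$ can be chosen as integers whose encoding length is polynomial in that of $(M,c)$, so each of these cuts has polynomial encoding length. Each $\sigma(a)$ is a rational number plus the square root of a rational number, so $\lfloor\sigma(a)\rfloor$ can be computed exactly. Enumerating the cuts thus computes the closure in finite, though not polynomial, time.

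The shape of $T$ entered the proof only through Lemma 1. A qualitative form of that lemma recovers the result of [3] for strictly convex bodies.

**Corollary 2 ([3]).** *Let $C\subset\mathbb{R}^n$ be a convex body on which every nonzero linear function has a unique maximizer. Then $CC(\mathbb{Z}^n,C)$ is a rational polytope.*

*Proof.* Let $u(a)$ be the maximizer of $\langle a,\cdot\rangle$ over $C$. A limit of maximizers is a maximizer, so $u$ is continuous, and hence uniformly continuous on the unit sphere. Let $\|b\|_\infty>2$ and $z\in Z(b)$. Since $\langle b,u(z)-u(b)\rangle\le0$,
$$\sigma_C(z)-\langle z,u(b)\rangle\le\langle z-b,u(z)-u(b)\rangle\le2n\|u(z)-u(b)\|_\infty.$$
As $\|b\|_\infty\to\infty$, the difference $z/\|z\|-b/\|b\|$ tends to $0$ uniformly, and so does the right-hand side. Thus for each $\varepsilon>0$ there is $t(\varepsilon)>2$ such that $\sigma_C(z)\le\langle z,u(b)\rangle+\varepsilon$ whenever $\|b\|_\infty=t(\varepsilon)$ and $z\in Z(b)$.

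Proposition 1 holds for $C$ with the same proof. Now repeat Section 5 with $\delta\le1/(4n\,t(1/2))$ in place of $\delta\le 1/(8n\kappa)$, with $\varepsilon=\delta/4$, and with $N=\max\{2t(1/2),\,2t(\varepsilon)/\varepsilon\}$. Scale $b$ to $\|b\|_\infty=t(1/2)$ in Case 1 and to $\|b\|_\infty=t(\varepsilon)$ in Case 2. ∎
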